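# Sketched Linear Contextual Bandits Can Outperform Exact LinUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sketching is usually viewed as a way to speed up LinUCB at the price of extra regret. We show that the sketched algorithm CBSCFD of Chen *et al.* [2020], left unchanged, can have far smaller regret than LinUCB itself. We consider contexts made of a low-dimensional signal and nuisance features that do not affect the reward. Our first model has orthonormal arms with nonnegative means and small nuisance features that never recur. On a two-armed instance, CBSCFD has regret $O(\log^2T)$, while LinUCB has expected regret $\Omega(T)$ for all positive confidence radii and all nondecreasing regularizers. Our second model has well-spread signals and nearly uncorrelated nuisance. On a family of such instances, CBSCFD has regret $\tilde O(\sqrt T)$, while LinUCB has worst-case regret $\Omega(T^{2/3})$ even with arbitrary history-dependent regularizers. On the same family, multiplying the spectral compensation by any nonnegative constant other than one makes the worst-case regret linear. All these separations use sketches of constant size.

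## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks one of several $d$-dimensional contexts and receives a noisy linear reward. LinUCB [Abbasi-Yadkori *et al.*, 2011] combines ridge regression with an exploration bonus. It stores a $d\times d$ covariance matrix, which is expensive in high dimension.

Several works replace this matrix by a sketch with $O(m)$ rows. SOFUL [Kuzborskij *et al.*, 2019] uses Frequent Directions (FD) [Liberty, 2013; Ghashami *et al.*, 2016]. Chen *et al.* [2020] add the total shrinkage $\Delta_t$ of FD back as a multiple of the identity. Their algorithm, CBSCFD, has regret
$$\tilde O\Big(\big(\sqrt{m+d\log(1+\Delta_T)}+\sqrt{\Delta_T}\big)\sqrt{mT}\Big)\tag{1}$$
over $T$ rounds. This bound is vacuous when $m\Delta_T=\Omega(T)$. Wen *et al.* [2026] point out that heavy spectral tails can cause linear regret, and they respond by enlarging the sketch. Yang *et al.* [2026] combine sketching with clustering. Throughout this line of work, the aim is to approach the regret of exact LinUCB.

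However, CBSCFD did better than tuned LinUCB in the experiments of Chen *et al.* [2020]. They attribute this to the growing regularizer and the better conditioning. To our knowledge, no such advantage has been proved.

In this paper we prove that the advantage can be as large as polylogarithmic against linear regret, and that a growing regularizer does not reproduce it. Ridge regression biases the estimate in every direction. Spectral compensation adds almost no bias in directions that stay well inside the sketch. Our contributions are as follows.

- In two signal-plus-nuisance models, we remove both $d$ and $\Delta_T$ from (1), provided $m$ exceeds an explicit threshold (Theorems 1 and 2). In the second model, an extra term accounts for correlation between signal and nuisance.
- We give a two-armed instance with $d=T+2$ on which CBSCFD has regret $O(\log^2T)$. LinUCB has linear expected regret on it for all positive radii and nondecreasing regularizers, even if they are chosen with full knowledge of the instance (Theorem 3).
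- We give a family on which CBSCFD has regret $\tilde O(\sqrt T)$, while LinUCB with arbitrary history-dependent regularizers has worst-case regret $\Omega(T^{2/3})$. It also shows that the compensation coefficient must be exactly one, and that the signal-to-nuisance threshold on $m$ has the right order (Theorem 4).

Some of the ideas have precedents. On coordinate vectors, the compensated sketch behaves like Space-Saving, which counts an item exactly if it is never evicted [Metwally *et al.*, 2005]. Section 3.1 is a noncommutative version of this fact. Our first instance borrows the "noisy TV" distraction from reinforcement learning [Burda *et al.*, 2019]. The second uses the saturation of ridge regression [Li *et al.*, 2023], a weakness that principal component regression avoids [Dhillon *et al.*, 2013]. Lattimore and Szepesvári [2017] showed that optimism can lose a large instance-dependent constant factor. In our comparison both algorithms use the same optimistic rule, and the rate in $T$ changes.

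## 2 Preliminaries

We fix notation, define the two models, and recall the algorithm.

### 2.1 Notation and Definition

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The matrix $X_t$ has the played contexts $x_1,\dots,x_t$ as rows. The vectors $Y_t$ and $e_t$ hold the rewards and the noise. Let $\tau_k(X)$ be the sum of the eigenvalues of $X^\top X$ after the $k$ largest. We assume $T\ge3$ and put $\ell=\log(mT)$. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Problem Setting

In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, plays one of them, $x_t$, and receives $x_t^\top\theta_*+\eta_t$. The noise is 1-sub-Gaussian given the past, the contexts and the action. The regret is $R_T=\sum_tr_t$, where $r_t=\max_ix_{t,i}^\top\theta_*-x_t^\top\theta_*$.

Throughout, $\|\theta_*\|\le1$ and $\theta_*$ lies in a subspace $E$ unknown to the learner. Each context is $a+b$, with *signal* $a\in E$ and *nuisance* $b\perp E$. We assume $\|a\|\le1$ and $\|b\|\le\sigma\le1$.

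**Definition 1 (Model I).** *The space $E$ has an orthonormal basis $u_1,\dots,u_K$, and $x_{t,i}=u_i+b_{t,i}$ with $\|b_{t,i}\|\le1/4$. Nuisance vectors from different rounds are orthogonal. The means $\mu_i=u_i^\top\theta_*$ are nonnegative.*

This is a $K$-armed bandit with one-time features, such as session identifiers. The learner must explore.

**Definition 2 (Model II).** *Let $P$ be the orthogonal projector onto $E$, let $k=\dim E$, and let $\mathcal F_{t-1}$ be the history before the contexts of round $t$ are drawn. For some $\gamma>0$ and $\omega\ge0$, and under every selection rule, the played context $x_t=a_t+b_t$ satisfies*
$$\mathbb E[a_ta_t^\top\mid\mathcal F_{t-1}]\succeq\gamma P,\qquad\big\|\mathbb E[b_ta_t^\top\mid\mathcal F_{t-1}]\big\|_F\le\omega.$$

The first condition is a form of covariate diversity [Bastani *et al.*, 2021], imposed only on the signal.

LinUCB with regularizer $\lambda_t>0$ and radius $\beta_t$ forms $V=X_{t-1}^\top X_{t-1}+\lambda_tI$ in round $t$. It plays a context maximizing the index
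$$x^\top V^{-1}X_{t-1}^\top Y_{t-1}+\beta_t\|x\|_{V^{-1}}.\tag{2}$$

### 2.3 Spectral Compensation Frequent Directions

CBSCFD keeps a matrix $Z_t$ and appends $x_t$ to it in each round. When there are $2m$ rows, it performs a *shrink*. It sets $\delta_t$ to the $m$-th largest squared singular value, subtracts $\delta_t$ from all squared singular values, truncates at zero, and deletes the zero rows. In other rounds $\delta_t=0$. Shrinks are therefore at least $m$ rounds apart. Put
$$\Delta_t=\sum_{s\le t}\delta_s,\qquad\alpha_t=\lambda+\Delta_t,\qquad\widehat V_t=Z_t^\top Z_t+\alpha_tI,\qquad\widehat\theta_t=\widehat V_t^{-1}X_t^\top Y_t.$$
CBSCFD uses (2) with $V=\widehat V_{t-1}$ and a fixed radius $\beta$. **All our upper bounds take $\lambda=2$.**

We have $Z_t^\top Z_t\preceq X_t^\top X_t$, both before and after a shrink. For $k<m$,
$$\frac{\tau_{2m}(X_t)}{2m}\le\Delta_t\le\frac{\tau_k(X_t)}{m-k}.\tag{3}$$
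The upper bound is due to Ghashami *et al.* [2016, Sections 2.1 and 3]. For the lower bound, let $Q$ project onto $\ker Z_t$. Then
$$\tau_{2m}(X_t)\le\operatorname{tr}(QX_t^\top X_t)\le\operatorname{tr}(X_t^\top X_t-Z_t^\top Z_t)\le2m\Delta_t.$$

## 3 Main Results

We first locate the bias that compensation introduces. We then derive regret bounds for the two models.

### 3.1 Where the Compensation Goes

Define
$$M_t=\widehat V_{t-1}+x_tx_t^\top,\qquad N_t=\widehat V_t-M_t,\qquad D_t=\widehat V_t-X_t^\top X_t=\lambda I+\sum_{s\le t}N_s.$$
The following properties hold for every stream and every orthogonal projector $P$. Write $G_t=(I-P)\widehat V_tP$.

**Property 1.** *The matrix $\widehat V_t$ is obtained by applying $f(y)=\max(y,\alpha_t)$ to the eigenvalues of $M_t$. Hence $0\preceq N_t\preceq\delta_tI$, $N_t(\widehat V_t-\alpha_tI)=0$ and $\lambda I\preceq D_t\preceq\alpha_tI$.*

*Proof.* An eigenvalue $y\ge\alpha_{t-1}$ of $M_t$ becomes $\max(y-\alpha_{t-1}-\delta_t,0)+\alpha_t=f(y)$. It rises by at most $\delta_t$, and if it rises at all, it ends at $\alpha_t$. □

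**Property 2.** $\|G_t\|_F\le\|G_{t-1}+(I-P)x_tx_t^\top P\|_F$.

*Proof.* We use the classical commutator inequality for Lipschitz functions [Kittaneh, 1985]. For symmetric $M$, we have $\|MP-PM\|_F^2=2\|(I-P)MP\|_F^2$. In an eigenbasis of $M_t$ with eigenvalues $y_i$, the commutators of $M_t$ and $f(M_t)$ with $P$ have entries $(y_i-y_j)P_{ij}$ and $(f(y_i)-f(y_j))P_{ij}$. Since $f$ is 1-Lipschitz, $\|G_t\|_F\le\|(I-P)M_tP\|_F$. □

**Property 3.** *If $P\widehat V_tP\succeq(\alpha_t+\rho)P$ with $\rho>0$, then $\|PN_tP\|\le\delta_t\|G_t\|^2/\rho^2$.*

*Proof.* Let $H=P(\widehat V_t-\alpha_tI)P$. Its pseudoinverse satisfies $HH^+=P$ and $\|H^+\|\le1/\rho$. Property 1 gives $N_t(H+G_t)=0$, so $N_tP=-N_tG_tH^+$. Using this identity and its transpose, $PN_tP=H^+G_t^\top N_tG_tH^+$. □

**Remark 1.** The proof of (1) charges the full $\delta_t$ to the direction $\theta_*$ at each shrink. Suppose the signal mass exceeds $\alpha_t$ by $\Omega(t)$ and $\|G_t\|=\tilde O(\sqrt t)$. Property 3 then reduces the charge to $\tilde O(\delta_t/t)$, so a linear total becomes polylogarithmic.

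### 3.2 Regret Analysis

We use two lemmas that hold for all contexts with $\|x\|^2\le2$. The first is Lemma 1 of Chen *et al.* [2020], adjusted for the buffer of $2m$ rows. All lemmas are proved in Appendix A.

**Lemma 1.** $\sum_{t\le T}\|x_t\|^2_{\widehat V_{t-1}^{-1}}\le8m\ell$.

**Lemma 2.** *With probability at least $1-1/T$, we have $\|X_t^\top e_t\|_{\widehat V_t^{-1}}\le5\sqrt{m\ell}$ for all $t\le T$.*

**Theorem 1.** *In Model I, run CBSCFD with $m\ge4K$ and $\beta=45\sqrt{m\ell}$. Let $\mathrm{gap}$ be the smallest positive value of $\max_j\mu_j-\mu_i$. With probability at least $1-1/T$,*
$$R_T=O\Big(\min\Big\{m\ell\sqrt T,\ \frac{m^2\ell^2}{\mathrm{gap}}\Big\}\Big).$$

The proof, in Appendix B, is an induction on time. While the best arm is optimistic, it is played often enough to stay well above the floor $\alpha_t$. Property 3 then keeps its bias small, so it remains optimistic. Other arms may drop to the floor, but this only pulls their estimates toward zero.

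In Model II, the whole signal space stays above the floor.

**Lemma 3.** *In Model II, let $m\ge k+4\sigma^2/\gamma$ and $m>k$. With probability at least $1-2/T$, for all $t\le T$,*
$$\|G_t\|_F\le2\omega t+5\sigma\sqrt{t\ell},\qquad\Big\|\sum_{s\le t}PN_sP\Big\|\le104\,m\ell^2+\frac{32\,\omega^2T}{\gamma}.$$

**Theorem 2.** *Under the assumptions of Lemma 3, run CBSCFD with $\beta=16\sqrt m\,\ell+6\omega\sqrt{T/\gamma}$. With probability at least $1-3/T$,*
$$R_T\le2\beta\sqrt{8m\ell T}=\tilde O\big(m\sqrt T+\omega T\sqrt{m/\gamma}\big).$$

*Proof.* We have $\widehat\theta_t-\theta_*=\widehat V_t^{-1}(X_t^\top e_t-D_t\theta_*)$. Since $0\prec D_t\preceq\widehat V_t$, we also have $D_t\widehat V_t^{-1}D_t\preceq D_t$. Lemmas 2 and 3 give
$$\|\widehat\theta_t-\theta_*\|_{\widehat V_t}\le5\sqrt{m\ell}+\sqrt{\theta_*^\top D_t\theta_*}\le\beta.$$
So in round $t$, the index of each context $x$ exceeds its mean by an amount in $[0,2\beta\|x\|_{\widehat V_{t-1}^{-1}}]$. Hence $r_t\le2\beta\|x_t\|_{\widehat V_{t-1}^{-1}}$. Cauchy–Schwarz and Lemma 1 finish the proof. □

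Since $r_t\le2$, both theorems also bound the expected regret.

**Remark 2.** Theorem 2 covers random nuisance in the regime $d\approx T$. Let the nuisance vectors be uniform on the sphere of radius $\sigma$ in $E^\perp$, independent of the signals and the past. If $\|W\|_F=1$, each $b_{t,i}^\top Wa_{t,i}$ is sub-Gaussian with variance proxy $\sigma^2/(d-k)$. Bounding the expected maximum over arms shows that $\omega=\sigma\sqrt{2\log K/(d-k)}$ is valid. For $d-k\ge T$, the regret is $\tilde O(m\sqrt T)$.

## 4 Lower Bounds

We now show that exact LinUCB does not match these guarantees.

### 4.1 One-Time Features

Take Model I with $K=2$ and $d=T+2$.

- Arm 1 has context $u_1$ and Bernoulli rewards with mean $\mu_1=2/65$.
- Arm 2 has context $u_2+b_t$, with $\|b_t\|=1/4$, and always pays $\mu_2=1/33$.

Arm 1 is better by $1/2145$. By Theorem 1, CBSCFD with $m=8$ has expected regret $O(\log^2T)$.

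**Theorem 3.** *On this instance, LinUCB with any radii $\beta_t>0$ and any regularizers $0<\lambda_1\le\lambda_2\le\cdots$ has $\mathbb E R_T\ge T/300000$. The parameters may depend on $\theta_*$, $T$ and all the data.*

*Proof.* Draw the successive rewards of arm 1 in advance, and let $\bar y_n$ be the mean of the first $n$, with $\bar y_0=0$. For $n\ge1$ these means form a nonnegative reverse martingale. Doob's inequality gives $\Pr(\sup_n\bar y_n\ge1/32)\le32\mu_1=64/65$. We work on the complementary event. There $\bar y_n<1/32$ for all $n$, and so $\bar y_n=0$ for $n\le32$.

Consider a round with past play counts $n_1,n_2$ and parameters $\lambda,\beta$. Put
$$q_1=\frac{n_1}{n_1+\lambda},\qquad q_2=\frac{n_2}{n_2+\lambda+1/16}.$$
The Gram matrix $XX^\top$ has two blocks, $\mathbf 1\mathbf 1^\top$ and $\mathbf 1\mathbf 1^\top+I/16$. The identities $V^{-1}X^\top=X^\top(XX^\top+\lambda I)^{-1}$ and $\lambda V^{-1}=I-V^{-1}X^\top X$ show that the two indices are
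$$q_1\bar y_{n_1}+\beta\sqrt{\frac{1-q_1}{\lambda}}\qquad\text{and}\qquad q_2\mu_2+\beta\sqrt{\frac{17/16-q_2}{\lambda}}.$$
Thus arm 1 can be played only if

(i) $q_1\le q_2-1/16$, or (ii) $q_1\bar y_{n_1}>q_2\mu_2$.

We show by induction that (ii) never holds. Suppose every earlier play of arm 1 satisfied (i). Since (i) forces $n_1<n_2$, we have had $n_1\le n_2$ throughout. If $n_1\le32$, then (ii) fails because $\bar y_{n_1}=0$.

Otherwise consider the ratio
$$\frac{q_1}{q_2}=\frac{n_1}{n_2}\cdot\frac{n_2+\lambda+1/16}{n_1+\lambda}.$$
Just before the latest play of arm 1, it was below $15/16$ by (i). That play multiplied it by at most $33/32$. Since then only $n_2$ and $\lambda$ have grown, and neither change increases the ratio while $n_1\le n_2$. Therefore $q_1/q_2<495/512<32/33$. Together with $\bar y_{n_1}<1/32$, this rules out (ii).

So, with probability at least $1/65$, arm 2 is played at least $T/2$ times. This gives $\mathbb ER_T\ge T/(2\cdot65\cdot2145)$. □

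The proof exhibits a range of counts in which the better arm has both the smaller estimate and the smaller bonus. No radius moves LinUCB across this range. The theorem covers $\lambda_t=\lambda+\Delta_{t-1}$, so giving LinUCB the regularizer of CBSCFD does not help.

### 4.2 Arbitrary Regularizers and Other Compensations

The *sign instance* with parameter $|\epsilon|\le1/4$ has dimension $d=2+p$, where $p=\lceil T^{1/3}\rceil$. Let $E$ be the first two coordinates, and take unit vectors $u,v\in E$ with $u^\top v=-1/2$. Define $\theta_*\in E$ by $u^\top\theta_*=1/2$ and $v^\top\theta_*=\epsilon$. Then $\|\theta_*\|<1$.

In each round, independently draw $a_t$ uniformly from $\{u,v\}$ and $b_t$ uniformly from $\{\pm p^{-1/2}\}^p\subset E^\perp$. The two contexts are $\pm(a_t+b_t)$, and the noise is standard Gaussian.

This is Model II with $k=2$, $\sigma=1$, $\gamma=1/4$ and $\omega=0$. By Theorem 2, CBSCFD with any fixed $m\ge18$ has regret $\tilde O(\sqrt T)$ for every $\epsilon$. The two contexts always receive the same bonus, so radii play no role.

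For $c\ge0$, let CBSCFD$(c)$ be the algorithm that uses $Z_t^\top Z_t+(\lambda+c\Delta_t)I$ in place of $\widehat V_t$. The choice $c=0$ gives the matrix of SOFUL. The choice $c=1/2$ gives that of Robust Frequent Directions, whose spectral error bound is half that of $c=1$ [Luo *et al.*, 2019].

**Theorem 4.** *The following hold as $T\to\infty$, for arbitrary radii.*

*(a) Let $\epsilon=T^{-1/3}/40$. LinUCB has $\mathbb ER_T=\Omega(T^{2/3})$ for any $\mathcal F_{t-1}$-measurable regularizers $\lambda_t>0$. They may depend on $\theta_*$ and need not be monotone.*

*(b) Fix $m\ge18$ and $c\ge0$ with $c\ne1$. There is $\epsilon_0>0$ such that, for every $\lambda>0$, CBSCFD$(c)$ has $\mathbb ER_T=\Omega(T)$ on one of the instances $\epsilon=\pm\epsilon_0$.*

*(c) Fix $\gamma\in(0,1/4]$ and $m\le1/(200\gamma)$. Take $\epsilon=1/8$ and multiply the signals by $2\sqrt\gamma$, which gives Model II with this $\gamma$. For every $\lambda>0$, CBSCFD has $\mathbb ER_T=\Omega(T)$.*

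*In (b) and (c), $\lambda$ may depend on $T$, and the implied constants depend only on the fixed parameters.*

The proof is in Appendix C. In (a), a large regularizer reverses the predicted sign at $v$, while a small one overfits the nuisance. In (b), the signal sees the effective regularizer $\lambda+(c-1)\Delta_t$, which drifts linearly unless $c=1$.

### 4.3 Discussion

| Algorithm | Model I, $K=2$ | Sign instances |
|---|---|---|
| LinUCB | $\Omega(T)$, nondecreasing $\lambda_t$, positive $\beta_t$ | $\Omega(T^{2/3})$, history-dependent $\lambda_t$ |
| CBSCFD$(c)$, $c\ne1$ | not analyzed | $\Omega(T)$ |
| CBSCFD, bound (1) | vacuous | vacuous |
| CBSCFD, this paper | $\tilde O(\sqrt T)$, and $O(\log^2T)$ for a fixed gap | $\tilde O(\sqrt T)$ |

Table 1: Worst-case expected regret over each family, for a fixed sketch size $m\ge18$.

Bound (1) is vacuous in both columns because $m\Delta_T$ can be $\Omega(T)$. In Model I this follows from (3) when all nuisance vectors have norm $1/4$. For sign instances it is shown in (8) below.

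The rate $\sqrt T$ cannot be improved on sign instances. The instances $\epsilon=\pm1/(2\sqrt T)$ have opposite optimal actions at $v$, and the Kullback–Leibler divergence between their histories is at most $1/2$. By Pinsker's inequality, every algorithm has regret $\Omega(\sqrt T)$ on one of them.

Chen *et al.* [2020, Remark 1] call their compensation optimal on the basis of spectral error and conditioning. Theorem 4(b) gives a stronger reason: among constant multiples of $\Delta_t$, only theirs has sublinear regret on all sign instances.

These results concern structured models. They do not say that CBSCFD always beats LinUCB, and Theorem 4(c) shows that it fails when the sketch is too small. We also have not tested whether this mechanism accounts for the published experiments.

## 5 Conclusions

We have shown that spectral compensation can act as a better regularizer than ridge regression. In two signal-plus-nuisance models, the spectral tail disappears from the regret bound of CBSCFD once the sketch is large enough. The resulting gap to exact LinUCB is polylogarithmic against linear for nondecreasing regularizers, and $\sqrt T$ against $T^{2/3}$ for history-dependent ones. Extending Theorem 1 to non-orthogonal arms remains open.

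## A Proof of Lemmas

**Proof of Lemma 1.** Let $\Phi$ denote the product of the largest $\min(2m,d)$ eigenvalues of a matrix. All remaining eigenvalues of both $\widehat V_{t-1}$ and $M_t$ equal $\alpha_{t-1}$. Therefore
$$\frac{\Phi(\widehat V_t)}{\Phi(\widehat V_{t-1})}\ge\frac{\Phi(M_t)}{\Phi(\widehat V_{t-1})}=\frac{\det M_t}{\det\widehat V_{t-1}}=1+\|x_t\|^2_{\widehat V_{t-1}^{-1}}.$$
Since $\alpha_t\le\|M_t\|$, a shrink does not raise the top eigenvalue. So $\|\widehat V_t\|\le2+2t$ and $\Phi(\widehat V_T)/\Phi(\widehat V_0)\le(1+T)^{2m}$. Each term of the sum in the lemma lies in $[0,1]$, where $y\le2\log(1+y)$. The sum is thus at most $4m\log(1+T)\le8m\ell$. □

**Proof of Lemma 2.** Theorem 1 of Abbasi-Yadkori *et al.* [2011] states that, for fixed $\rho>0$ and with probability at least $1-\delta$, for all $t$,
$$\|X_t^\top e_t\|^2_{(X_t^\top X_t+\rho I)^{-1}}\le\log\det(I+X_t^\top X_t/\rho)+2\log(1/\delta).$$
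Apply it with $\delta=T^{-2}$ to the at most $T$ powers of two in $[2,2+2T]$. At time $t$, choose the one in $(\alpha_t/2,\alpha_t]$. By (3), the log-determinant is at most
$$2m\log(1+T)+\tau_{2m}(X_t)/\rho\le4m\ell+4m.$$
Moreover $\widehat V_t\succeq\frac12(X_t^\top X_t+\rho I)$. Hence $\|X_t^\top e_t\|^2_{\widehat V_t^{-1}}\le2(4m\ell+4m+4\ell)\le24m\ell$. □

**Proof of Lemma 3.** Put $L_t=2\omega t+5\sigma\sqrt{t\ell}$ and $\xi_s=b_s^\top G_{s-1}a_s$. Property 2 and $G_0=0$ give
$$\|G_t\|_F^2\le\sigma^2t+2\sum_{s\le t}\xi_s.$$
Let $\xi'_s=\xi_s$ if $\|G_{s-1}\|_F\le L_{s-1}$, and let $\xi_s'=0$ otherwise. For $s\le t$, we have $|\xi'_s|\le\sigma L_t$ and $\mathbb E[\xi'_s\mid\mathcal F_{s-1}]\le\omega L_t$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$,
$$\sum_{s\le t}\xi'_s\le L_t\big(\omega t+2\sigma\sqrt{t\ell}\big)\quad\text{for all }t\le T.$$
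Induction on $t$ now gives $\|G_t\|_F^2\le\sigma^2t+L_t(2\omega t+4\sigma\sqrt{t\ell})\le L_t^2$.

We next use the adapted matrix Chernoff bound [Tropp, 2011, Theorem 3.1]. Suppose adapted positive semidefinite $k\times k$ matrices have norm at most one, and their conditional means sum to at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability $ke^{-\mu/8}$. Consequently, with probability at least $1-1/T$, we have $\sum_{s\le t}a_sa_s^\top\succeq\gamma tP/2$ whenever $t_0:=16\ell/\gamma\le t\le T$.

By (3), $\Delta_t\le\sigma^2t/(m-k)\le\gamma t/4$. Rounds before $t_0$ therefore contribute at most $4\ell$ to $\sum_t\|PN_tP\|$. In later rounds, $P\widehat V_tP\succeq(\lambda+\gamma t/2)P$, so Property 3 applies with $\rho=\gamma t/4$. Summation by parts gives $\sum_t\delta_t/t\le\gamma(1+\log T)/4\le\gamma\ell/2$. The later rounds thus contribute at most
$$\frac{16}{\gamma^2}\sum_t\delta_t\Big(8\omega^2+\frac{50\sigma^2\ell}{t}\Big)\le\frac{32\omega^2T}{\gamma}+\frac{400\sigma^2\ell^2}{\gamma}\le\frac{32\omega^2T}{\gamma}+100m\ell^2.\qquad\square$$

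## B Proof of Theorem 1

We work on the event of Lemma 2. At time $t$, let $n_i$ be the number of plays of arm $i$, and put
$$h_i=u_i^\top\widehat V_tu_i,\qquad g_i=\widehat V_tu_i-h_iu_i,\qquad w_i=\|x_{t+1,i}\|_{\widehat V_t^{-1}}.$$
We write $h_i(t)$ and $n_i(t)$ when the time matters. By Property 1, $h_i$ is nondecreasing in time, and
$$h_i=n_i+u_i^\top D_tu_i\ge\max(n_i+2,\alpha_t).$$

**Step 1: effect of the nuisance.** The played nuisance vectors are mutually orthogonal. So the $(K+1)$-th eigenvalue of $X_t^\top X_t$ is at most $1/16$, and hence $\delta_t\le1/16$.

A new nuisance vector $b$ satisfies $X_tb=0$, so $Z_tb=0$ and $\widehat V_tb=\alpha_tb$. In particular $b\perp g_i$. Apply Property 2 with $P=u_iu_i^\top$. It shows that $\|g_i\|^2$ grows by at most $1/16$ when arm $i$ is played, and does not grow otherwise. Thus
$$\|g_i\|^2\le n_i/16\le h_i/16.\tag{4}$$

We have $w_i^2=\|u_i\|^2_{\widehat V_t^{-1}}+\|b_{t+1,i}\|^2/\alpha_t$. Cauchy–Schwarz gives $\|u_i\|^2_{\widehat V_t^{-1}}\ge1/h_i$. From $h_iu_i=\widehat V_tu_i-g_i$ and $\widehat V_t\succeq2I$, we get $h_i\|u_i\|_{\widehat V_t^{-1}}\le\sqrt{h_i}+\|g_i\|/\sqrt2$. With (4), this yields
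$$\frac1{h_i}\le w_i^2\le\frac{1.4}{h_i}+\frac1{16\alpha_t}.\tag{5}$$

**Step 2: the indices.** Let $\bar\theta=\widehat V_t^{-1}X_t^\top X_t\theta_*=\theta_*-\widehat V_t^{-1}D_t\theta_*$. Then $\|\bar\theta\|\le2$, and $\bar\theta$ is orthogonal to new nuisance vectors. Also $h_iu_i^\top\bar\theta+g_i^\top\bar\theta=u_i^\top X_t^\top X_t\theta_*=n_i\mu_i$. By (4), (5) and Lemma 2,
$$\Big|x_{t+1,i}^\top\widehat\theta_t-\frac{n_i}{h_i}\mu_i\Big|\le\Big(\frac12+5\sqrt{m\ell}\Big)w_i.$$
Since $\mu_i\ge0$, the index of arm $i$ is at most $\mu_i+1.2\beta w_i$.

Let $*$ be an optimal arm. We will prove that, at all times,
$$h_*-n_*\le3\sqrt{h_*}.\tag{6}$$
If (6) holds at time $t$, then $n_*\mu_*/h_*\ge\mu_*-3w_*$. The index of the optimal arm is then at least $\mu_*+0.8\beta w_*$. Hence the arm $j$ played in round $t+1$ satisfies
$$w_j\ge\tfrac23w_*,\qquad r_{t+1}\le1.2\beta w_j.\tag{7}$$

**Step 3: the optimal arm stays above the floor.** Inequality (6) holds at time 0. Assume it holds at all times before $t$. We claim that
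$$h_*(t)\ge2\alpha_t\quad\text{or}\quad\alpha_t\le3.$$

Call time $s$ *light* if $h_*(s)\le3\alpha_s$. For a light $s<t$, (5) and (7) show that the arm $j$ played next satisfies
$$\frac{1.4}{h_j(s)}+\frac1{16\alpha_s}\ge\frac4{27\alpha_s}.$$
This gives $n_j(s+1)\le h_j(s)\le17\alpha_t$. So there are at most $17K\alpha_t$ light times before $t$.

If $t$ is not light, the claim holds. Otherwise let $s$ be the last earlier time that is not light, or $s=0$ if there is none. Then $t-s-1\le17K\alpha_t$. Shrinks are at least $m\ge4K$ rounds apart, and each has size at most $1/16$. Using $\alpha_t\ge2$,
$$\alpha_t-\alpha_s\le\frac1{16}\Big(1+\frac{17K\alpha_t}{m}\Big)\le\frac{\alpha_t}3.$$
If $s$ is not light, then $h_*(t)\ge h_*(s)>3\alpha_s\ge2\alpha_t$. Otherwise $\alpha_s=2$, so $\alpha_t\le3$. This proves the claim. The same argument applies at every earlier time.

**Step 4: closing the induction.** We have $h_*(t)-n_*(t)=2+\sum_{s\le t}u_*^\top N_su_*$. The terms with $\alpha_s\le3$ sum to at most one. For every other term, Step 3, Property 3 and (4) give
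$$u_*^\top N_su_*\le\delta_s\frac{h_*(s)/16}{(h_*(s)/2)^2}\le\frac{\delta_s}{8\alpha_s}.$$
Since $\sum_{s\le t}\delta_s/\alpha_s\le\log(\alpha_t/2)$ and $h_*\ge\alpha_t\ge2$,
$$h_*-n_*\le3+\tfrac18\log h_*\le3\sqrt{h_*}.$$
This proves (6) at time $t$.

Finally, (7) and Lemma 1 give $\sum_tr_t^2\le1.44\beta^2\cdot8m\ell=O(m^2\ell^2)$. The theorem follows from $R_T\le\sqrt{T\sum_tr_t^2}$ and $R_T\le\sum_tr_t^2/\mathrm{gap}$. □

## C Proof of Theorem 4

Negating a played context and its reward changes none of $X_t^\top X_t$, $Z_t^\top Z_t$ and $X_t^\top Y_t$. The noise is symmetric. So we may compute all estimates as if $a_t+b_t$ were always played, with independent standard Gaussian noise. Each algorithm plays the context with the larger predicted reward.

**Step 1: unsafe estimates.** Write the estimate after $t$ rounds as $w+z$, with $w\in E$ and $z\perp E$. Call it *safe* if
$$\epsilon\,v^\top w\ge0\quad\text{and}\quad\|z\|\le2\sqrt p\,|v^\top w|.$$
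Suppose the next signal is $v$, which has probability $1/2$, and let $b$ be the next nuisance vector.

If the first condition fails, the symmetry of $b$ makes the predicted sign wrong with probability at least $1/2$. Suppose the second fails. We have $\mathbb E(b^\top z)^2=\|z\|^2/p$ and $\mathbb E(b^\top z)^4\le3\|z\|^4/p^2$. By the Paley–Zygmund inequality, $|b^\top z|>\|z\|/(2\sqrt p)$ with probability at least $3/16$. By symmetry, the sign is wrong with probability at least $3/32$.

An unsafe estimate therefore costs $\Omega(|\epsilon|)$ expected regret in the next round.

**Step 2: a typical sample.** Let $\Sigma=(uu^\top+vv^\top)/2$, which has eigenvalues $1/4$ and $3/4$ on $E$. Fix $t\in[T/100,T)$. With sums over $s\le t$, put
$$A=\sum a_sa_s^\top,\quad B=\sum b_sb_s^\top,\quad C=\sum b_sa_s^\top,\quad\zeta_a=\sum\eta_sa_s,\quad\zeta_b=\sum\eta_sb_s.$$
Each of $A-t\Sigma$, $B-tI/p$, $C$, $\zeta_a$ and $\zeta_b$ has expected squared Frobenius norm at most $t$. So, with probability $1-o(1)$, all five have norm at most $\sqrt T\log T$. In particular $\|B\|\le2T/p$.

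Given the contexts, $\|\zeta_b\|^2$ has mean $t$ and variance $2\|B\|_F^2\le2t\|B\|=o(t^2)$. Hence also $\|\zeta_b\|^2\ge t/2$ with probability $1-o(1)$. We work on these events, whose probability bounds are uniform in $t$.

For fixed $m$, we have $\tau_{2m}(X_t)\ge\operatorname{tr}B-2m\|B\|\ge2t/3$. So (3) gives
$$\Delta_t\ge\frac t{3m}.\tag{8}$$

**Step 3: the signal equation.** In (a) and (b), the estimate solves $W(w+z)=X_t^\top Y_t$, where $W$ is the algorithm's matrix. Define
$$\kappa=\frac{\lambda_{t+1}}t\ \text{ in (a)},\qquad\kappa=\frac{\lambda+(c-1)\Delta_t}t\ \text{ in (b)}.$$
In (b), (3) gives $\Delta_t\le t/(m-2)\le t/16$. So $\kappa\ge-1/16$ in both cases. We claim that
$$\|PWP-t(\Sigma+\kappa P)\|=\tilde O(\sqrt T),\qquad\|(I-P)WP\|=\tilde O(\sqrt T).$$
In (a), this is Step 2. In (b), use $Z_t^\top Z_t=X_t^\top X_t+\sum_sN_s-\Delta_tI$ and intersect with the event of Lemma 3. That lemma applies because $N_s$ and $G_t$ depend on neither $\lambda$ nor the actions.

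Suppose the estimate is safe. Project the equation for $w+z$ onto $E$ and divide by $t$ to get
$$(\Sigma+\kappa I)w=\Sigma\theta_*+\xi,\qquad\|\xi\|=\tilde O(T^{-1/2})\big(1+\|w\|+\sqrt p\,|v^\top w|\big).\tag{9}$$
On $E$, we have $\|(\Sigma+\kappa I)^{-1}\|=4/(1+4\kappa)\le16/3$. Since $\sqrt{p/T}=O(T^{-1/3})$, it follows that $\|w\|=O(1)$.

Put $\phi(\kappa)=\kappa/(3+4\kappa)$. Expanding in the eigenvectors $u\pm v$ of $\Sigma$ gives
$$v^\top(\Sigma+\kappa I)^{-1}\Sigma\theta_*=\frac{\epsilon-(2-4\epsilon)\phi(\kappa)}{1+4\kappa}.$$
Substitute this into (9) and move the error proportional to $v^\top w$ to the left. Uniformly in $\kappa$, every safe estimate satisfies
$$(1+o(1))(1+4\kappa)\,v^\top w=\epsilon-(2-4\epsilon)\phi(\kappa)+\tilde O(T^{-1/2}).\tag{10}$$

**Part (a).** Let $t\ge T/2$, and suppose the estimate is safe. Then $v^\top w\ge0$ and $\kappa>0$. For large $T$, (10) gives $v^\top w\le2\epsilon$ and $\phi(\kappa)\le\epsilon$. Thus $\kappa\le4\epsilon$ and $\lambda_{t+1}\le T/p$. By (9), $\|w-\theta_*\|=\tilde O(T^{-1/3})$.

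The nuisance block of the ridge equation is
$$(B+\lambda_{t+1}I)z=\zeta_b-C(w-\theta_*).$$
The right side has norm at least $\sqrt T/3$, and the matrix on the left has norm at most $3T/p$. Therefore
$$\frac{\|z\|}{\sqrt p}\ge\frac19\sqrt{\frac pT}\ge\frac{T^{-1/3}}9>4\epsilon\ge2|v^\top w|.$$
This contradicts safety. So, with probability $1-o(1)$, no regularizer gives a safe estimate at time $t$. Step 1 yields $\mathbb ER_T=\Omega(\epsilon T)=\Omega(T^{2/3})$.

**Part (b).** Put $\kappa_0=|1-c|/(6m)$ and $\epsilon_0=\phi(\kappa_0)/2\le1/8$. Using (8) and $\Delta_t\le2t/m$, we distinguish three cases.

- If $c>1$, then $\kappa\ge\kappa_0$ for $t\ge T/2$.
- If $c<1$ and $\lambda\le(1-c)T/(12m)$, then $\kappa\le-\kappa_0$ for $t\ge T/2$.
- If $c<1$ and $\lambda>(1-c)T/(12m)$, then $\kappa\ge\lambda/(2t)\ge\kappa_0$ for $T/100\le t\le T/50$.

Choose $\epsilon=\pm\epsilon_0$ with the sign of $\kappa$ in the applicable case. For those times, $(2-4\epsilon)|\phi(\kappa)|\ge3\epsilon_0$. The right side of (10) then has the sign opposite to $\epsilon$, which contradicts safety. So each of $\Omega(T)$ estimates is unsafe with probability $1-o(1)$, and Step 1 gives linear regret.

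**Part (c).** Steps 1 and 2 remain valid with the signals scaled by the constant $2\sqrt\gamma$. For $t\ge T/2$, they give
$$\|X_t^\top X_t\|\le4\gamma t,\qquad X_t^\top Y_t=4\gamma t\,\Sigma\theta_*+o(t).$$
By (8),
$$\|\alpha_t\widehat V_t^{-1}-I\|\le\|Z_t^\top Z_t\|/\alpha_t\le12m\gamma\le0.06.$$
Since $\|\Sigma\theta_*\|\le3/4$, the vector $\alpha_t\widehat\theta_t/(4\gamma t)$ lies within $0.045+o(1)$ of $\Sigma\theta_*$. But $v^\top\Sigma\theta_*=-1/16$, so $v^\top\widehat\theta_t<0$ while $\epsilon>0$. The estimate is unsafe, and Step 1 gives linear regret. □
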